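# Exact Safety Asymptotics Without a Spectral Gap for Partially Observed Elliptic and Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a fixed state feedback and full-rank noise, the safety probability of a diffusion is asymptotic to one eigenmode, whose eigenfunction is a stochastic control barrier function (SCBF). This paper considers controllers that see only noisy measurements, and optimizes over all of them. We treat uniformly elliptic diffusions in bounded domains, and Langevin systems with noise in the force, a bounded position constraint and a position sensor. For every bounded continuous sensor observed in white noise, the optimal safety probability satisfies $e^{\gamma_*t}Z^*(t,\mu)\to\Psi(\mu)>0$, uniformly over priors $\mu$. Neither observability nor boundary regularity is assumed. The limit is an eigenfunction of a nonlinear semigroup on beliefs, and it is an SCBF with the smallest possible decay rate. The proof shows that a controller can shift its own clock at vanishing cost. There is no spectral gap in general: in a scalar example, the error is at least a constant times $(\log t)^{-2}$.

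## I. Introduction

### A. Motivation

A barrier function is most informative when its value says how safe the system is. Jang, Mballo, Tomlin and Kim [1] obtained such a function spectrally. For a fixed Lipschitz state feedback $\pi$ and full-rank noise, they showed that the safety probability obeys
$$Z^\pi(t,x)=c^\pi e^{-\gamma^\pi t}\psi^\pi(x)+O(e^{-at}),\qquad a>\gamma^\pi,$$
where $\psi^\pi$ is the dominant eigenfunction of the killed semigroup and an SCBF. They name partial observation as a main direction for further work, and they examine rank-deficient noise numerically.

Partial observation removes the mechanism behind this formula. The controller's state becomes a measure, and the optimal evolution is nonlinear. Finitely many measurement channels need not mix this infinite-dimensional state. Without a sensor it moves deterministically, and finite-dimensional analogues show optimal limit cycles in simulations [2]. Even when an eigenfunction exists, it is therefore unclear whether the normalized safety probability converges or keeps oscillating.

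### B. Summary of Contributions

We study the following question.

> When only noisy measurements are available, is there a barrier function whose values give the exact long-horizon behavior of the best achievable safety probability?

The answer is yes for the two classes in Assumption 1. The first contains every system satisfying the assumptions of [1]. The second has rank-deficient noise and includes an inverted pendulum with an angle constraint and a noisy angle sensor. For both classes we prove the following.

1. The normalized optimal safety probability converges uniformly to a positive eigenfunction on beliefs (Theorem 5 and Corollary 1).
2. This eigenfunction is an SCBF with the optimal decay rate (Theorem 6).
3. Exact power iteration on beliefs converges, and its $j$th estimate of the decay rate has error $O(j^{-1/2})$ (Theorem 7).

We then give a smooth scalar system in which the convergence in item 1 is no faster than $(\log t)^{-2}$. In the same system, an arbitrarily weak sensor changes the limit by a fixed amount (Theorem 8).

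The main step is to play one controller both slightly too fast and slightly too slowly. First-order effects cancel in the geometric mean of the two outcomes. A shift $\delta$ spread over a horizon $t$ therefore costs only $O(\delta^2/t)$, which rules out persistent oscillation.

### C. Related Work

*1) Barrier functions and exit rates:* Barrier conditions on beliefs are used in [3], [4] to enforce safety specifications. Under full observation, the optimal exit rate is a principal eigenvalue [5]. Killed degenerate diffusions without control are treated in [6], [7].

*2) Partially observed and risk-sensitive control:* The semigroup on unnormalized beliefs is due to Fleming [8], and the representation of values as suprema of linear functionals goes back to Smallwood and Sondik [9]. Long-run risk-sensitive control with finitely many hidden states is studied in [10]; see also the survey [11]. For positive switched systems, a finite-dimensional analogue of our problem without a sensor, [2] constructs an eigenfunction and identifies the exponential growth rate. Exponential convergence of relative value iteration for fully observed diffusions is studied in [12]. We know of no published convergence theorem for the normalized optimal safety probability of a partially observed diffusion.

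*3) Weak KAM theory:* Fathi [13] proved that autonomous Lax–Oleinik semigroups of Tonelli Lagrangians converge without any mixing. We borrow the idea of slightly reparametrizing optimal trajectories from this theory, in particular from Davini and Siconolfi [14]. Their argument uses a coercive, strictly convex Hamiltonian. Here it is replaced by analyticity of a transition kernel in the clock speed, together with Glaeser's inequality [15].

### D. Notation

Measures are finite and nonnegative unless called signed. We write $\mu(g)=\int g\,d\mu$, $|\mu|=\mu(\Omega)$ and $\ell_g(\mu)=\mu(g)$. A prior is a probability measure on $\Omega$. For a function $h$ of measures, $\|h\|$ is the supremum of $|h|$ over priors. Positive constants $C$ and $\kappa$ may change from line to line. They never depend on the controller or the horizon.

## II. Problem Formulation

### A. Partially Observed Safety-Critical Dynamics

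The state and measurement satisfy
$$dX_t=f(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad dY_t=c(X_t,u_t)\,dt+dW'_t,$$
where $Y_0=0$ and $W,W'$ are independent Brownian motions. Inputs lie in a compact set $U\subset\mathbb R^{n_u}$. The system fails at the exit time $\tau$ from an open set $\Omega$. We also allow failure at a hazard rate $k(X_t,u_t)\ge0$; the setting of [1] is $k=0$.

**Assumption 1.** The functions $c$ and $k$ are bounded and continuous, and one of the following holds.

- **(E)** The set $\Omega$ is bounded and connected. The coefficients $f,\sigma$ are bounded and Lipschitz, and $\sigma\sigma^\top$ is uniformly positive definite.
- **(L)** The state is $X=(q,v)\in\mathbb R^d\times\mathbb R^d$, with
$$dq_t=v_t\,dt,\qquad dv_t=(F(q_t,u_t)-bv_t)\,dt+\Sigma\,dW_t.$$
Here $F$ is bounded and Lipschitz, $b\ge0$, and $\Sigma$ is invertible. The safe set is $\Omega=\Omega_q\times\mathbb R^d$, with $\Omega_q$ bounded, open and connected. The functions $c,k$ do not depend on $v$.

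This assumption is in force throughout, and it allows $c=0$. The systems of [1] satisfy (E) after cutting off their coefficients and adding noise outside $\overline\Omega$, which does not affect safety.

A *controller* is a progressively measurable $U$-valued functional of $Y$. A *step controller* is constant on the intervals of a deterministic partition. We use the standard weak formulation [8]. Under a reference probability $\mathbb P_\mu$, the variables $X_0\sim\mu$, $W$ and $Y$ are independent, and $Y$ is a Brownian motion. Set
$$\Lambda_t=\exp\Big(\int_0^tc\cdot dY-\frac12\int_0^t|c|^2ds\Big),\qquad L_t=\Lambda_t\,e^{-\int_0^tk\,ds}\,1_{\{\tau>t\}}.$$
The physical law has density $\Lambda_t$. Hence the safety probability and its optimal value are
$$Z^u(t,\mu)=\mathbb E_\mu[L_t],\qquad Z^*(t,\mu)=\sup_uZ^u(t,\mu).$$
On bounded time intervals, every moment of $\Lambda$ is bounded uniformly over controllers.

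The *belief* is the random measure
$$\rho_t(g)=\mathbb E_\mu[L_t\,g(X_t)\mid\mathcal Y_t],$$
where $\mathcal Y_t$ is the measurement filtration. Its normalization is the posterior of the state given the measurements and survival.

### B. Stochastic Control Barrier Functions on Beliefs

Let $\mathcal V$ consist of the functions $h(\mu)=\sup_{g\in H}\mu(g)$, where $H$ is a nonempty, uniformly bounded family of nonnegative continuous functions on $\Omega$. We say that $H$ *generates* $h$. Note that $\|h\|=\sup_xh(\delta_x)$. Define
$$S_th(\mu)=\sup_u\mathbb E_\mu[h(\rho_t)].$$
In particular, $Z^*(t,\cdot)=S_t\ell_1$.

**Definition 1 (Belief SCBF).** A nonzero $h\in\mathcal V$ is a belief SCBF with decay rate $\gamma$ if $S_th\ge e^{-\gamma t}h$ for all $t\ge0$.

This is the integrated form of the usual SCBF inequality. It suggests a safety filter that, at each time $j\Delta$, accepts a controller for the next period only if
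$$\mathbb E[h(\rho_{(j+1)\Delta})\mid\mathcal Y_{j\Delta}]\ge e^{-\gamma\Delta-\epsilon_j}h(\rho_{j\Delta}),\tag{1}$$
where $\epsilon_j>0$ is a chosen tolerance.

**Theorem 1 (Safety Probability Lower Bound).** Every controller satisfying (1) obeys
$$Z^u(j\Delta,\mu)\ge\frac{h(\mu)}{\|h\|}\exp\Big(-\gamma j\Delta-\sum_{i<j}\epsilon_i\Big).$$

*Proof.* Iterate (1) and use $h(\rho)\le\|h\|\,|\rho|$. ∎

## III. The Operator-Theoretic Approach

### A. Dynamic Programming on Beliefs

Let $\mathcal G_t$ be the set of functions $x\mapsto\mathbb E_x[L_tG(Y|_{[0,t]},X_t)]$, over all controllers and all Borel $G$ with values in $[0,1]$. Fix one constant input, and write $Tg(x)=\mathbb E_x[L_1g(X_1)]$ for that input.

**Lemma 1.**

(a) For $t>0$, the family $\mathcal G_t$ is equicontinuous on compact subsets of $\Omega$.

(b) For each $\delta>0$ there is a compact $K\subset\Omega$ with $\mathbb E_x[L_1;X_1\notin K]\le\delta$ for all $x$ and all controllers.

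(c) If $g\ge0$ is bounded, continuous and nonzero, then $Tg>0$ on $\Omega$.

(d) The belief $\rho_1$ has a density, and $\mathbb E_x\int\rho_1^2\,w\le C$ uniformly in $x$. Here $w=1$ in case (E), and $w=e^{2\eta|v|^2}$ in case (L), for any sufficiently small $\eta>0$.

*Proof.* Conditionally on $Y$ under $\mathbb P_x$, the input is open loop. Uniformly over open-loop inputs and initial states, the density $\pi$ of the unkilled state $X_1$ satisfies $\int\pi^3\le C$. Moreover, for some $\vartheta>0$,
$$\|\operatorname{Law}_x(X_s)-\operatorname{Law}_{x'}(X_s)\|_{TV}\le C_s|x-x'|^{\vartheta}+C\sqrt s,\qquad0<s\le1.\tag{2}$$

In case (E), the generator has divergence form with bounded, uniformly elliptic coefficients, because $\sigma$ is Lipschitz. Both facts follow from the Gaussian upper bound for its fundamental solution and the Hölder estimate for bounded solutions. Their constants depend only on the coefficient bounds, the dimension and the time [16].

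In case (L) with $F=0$, the state is Gaussian, with mean affine in $x$ and nonsingular covariance independent of $x$. Restoring $F$ multiplies the law by a Girsanov density. This density has bounded third moment and differs from $1$ by $O(\sqrt s)$ in $L^1$, which gives both facts.

For (a), conditioning at a time $s\le t$ writes each member of $\mathcal G_t$ as $\mathbb E_x[L_sG'(Y|_{[0,s]},X_s)]$ with $0\le G'\le1$. Also,
$$\mathbb E_x|L_s-1|\le C\sqrt s+\mathbb P_x(\tau\le s),$$
which tends to zero with $s$, uniformly on compact sets. Choose $s$ small and apply (2).

For (b), Cauchy–Schwarz reduces the claim to making $\mathbb P_x(\tau>1,X_1\notin K)$ small. In case (E), choose $K$ so that $\Omega\setminus K$ has small volume, and use $\int\pi^3\le C$. In case (L), survival gives $|\int_0^1v_s\,ds|\le\operatorname{diam}\Omega_q$. Since
$$v_1-v_s=-b(q_1-q_s)+\int_s^1F\,dr+\Sigma(W_1-W_s),$$
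we obtain
$$|v_1|\le C+2\sup_{s\le1}|\Sigma W_s|\quad\text{on }\{\tau>1\}.\tag{3}$$
This handles large velocities, and the volume argument handles the rest.

Part (c) follows from the support theorem [17]: a uniformly elliptic diffusion follows any smooth path from its initial point, within any tolerance, with positive probability. In case (L), apply this to the velocity after removing the drift by Girsanov's theorem. Two points of $\Omega_q$ can be joined inside $\Omega_q$ in unit time by a smooth path with prescribed end velocities.

For (d), we have $\rho_1=\pi\,\mathbb E[L_1\mid Y,X_1=\cdot\,]$. Therefore
$$\mathbb E\int\rho_1^2w\le\mathbb E[L_1^2w(X_1)\pi(X_1)]\le\big(\mathbb E[L_1^4w(X_1)^2]\big)^{1/2}\Big(\mathbb E\int\pi^3\Big)^{1/2}.$$
The right side is bounded, by (3) in case (L). ∎

We write $\mathcal G$ for the closure of $\mathcal G_1$ under locally uniform convergence. It is a compact metrizable space.

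Let $H$ generate $h$. Define $\mathcal A_t(H)$ as the set of functions $x\mapsto\mathbb E_x[L_tG(X_t)]$, over all controllers and all $\mathcal Y_t$-measurable $G$ taking finitely many values in $H$.

**Theorem 2 (Basic Properties of $S_t$).** The family $\mathcal A_t(H)$ generates $S_th$, and step controllers give the same supremum. The operators $S_t$ form a semigroup on $\mathcal V$. They are monotone, positively homogeneous and subadditive. With $m(t)=\|Z^*(t,\cdot)\|$,
$$\|S_th-S_th'\|\le m(t)\|h-h'\|.\tag{4}$$

*Proof.* The family $H$ has a countable subset that is dense for locally uniform convergence. Maximizing $\rho_t(g)$ over larger and larger finite parts of this subset shows that $\mathcal A_t(H)$ generates $S_th$. Its members are continuous by Lemma 1(a).

Every controller is a limit in $dt\otimes\mathbb P$-measure of step controllers. The corresponding paths converge uniformly in probability, and the exponential weights converge in probability. The set of paths staying in $\Omega$ on $[0,t]$ is open. By Fatou's lemma, step controllers lose nothing.

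Concatenating controllers gives $\mathcal A_t(\mathcal A_s(H))\subset\mathcal A_{t+s}(H)$. Conversely, freezing $Y|_{[0,t]}$ leaves a controller started from $\rho_t$, so
$$\mathbb E[h(\rho_{t+s})\mid\mathcal Y_t]\le S_sh(\rho_t).\tag{5}$$
This proves the semigroup property. The other claims follow from the definition. ∎

### B. The Optimal Decay Rate

The function $m$ is nonincreasing and submultiplicative. Hence $\gamma_*=-\lim_{t\to\infty}t^{-1}\log m(t)$ exists, and $m(t)\ge e^{-\gamma_*t}$. We next obtain a matching upper bound.

**Theorem 3.** The rate $\gamma_*$ is finite, and $m(t)\le Me^{-\gamma_*t}$ for some $M$. For each nonzero $h\in\mathcal V$ there is a continuous $\chi_h>0$ with
$$S_th\ge e^{-\gamma_*t}\ell_{\chi_h},\qquad t=2,4,6,\dots\tag{6}$$

*Proof.* We first show that for each $\epsilon>0$ there is a bounded continuous $\chi_\epsilon>0$ such that, for all $h\in\mathcal V$,
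$$\|S_2h\|\ge\epsilon\|h\|\quad\Longrightarrow\quad S_2h\ge\|h\|\,\ell_{\chi_\epsilon}.\tag{7}$$
Normalize $\|h\|=1$, and take $K$ from Lemma 1(b) with $\delta=\epsilon/4$. Then $\|S_2h\|\le\epsilon/4+\sup_{x\in K}S_1h(\delta_x)$. So some $\alpha\in\mathcal A_1(H)\subset\mathcal G$ has $\max_K\alpha\ge\epsilon/2$. Put
$$\chi_\epsilon=\inf\{Tg:\ g\in\mathcal G,\ \max_Kg\ge\epsilon/2\}.$$
This function is continuous by Lemma 1(a). It is positive by Lemma 1(c) and compactness. Since $S_2h\ge\ell_{T\alpha}$, (7) follows.

Next we bound the ratios $m(2n+2)/m(2n)$ from below. Fix a continuous, compactly supported $\varphi\ge0$ with maximum $1$. There is $\epsilon\in(0,1]$ with $T^2\varphi\ge\epsilon\varphi$. Thus $m(2j)\ge\epsilon^j$, and $\gamma_*<\infty$.

Call $j\ge1$ *good* if $m(2j)\ge\epsilon m(2j-2)$. The index $1$ is good. For good $j$, (7) gives $Z^*(2j,\cdot)\ge\kappa m(2j)\ell_\varphi$, where we may take $\kappa\le1$. Given $n\ge1$, let $j\le n$ be the last good index. Then $m(2n)\le\epsilon^{n-j}m(2j)$, so
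$$m(2n+2)\ge\kappa\epsilon^{n+1-j}m(2j)\ge\epsilon_1m(2n),\qquad\epsilon_1=\kappa\epsilon.$$
The resulting ratio bound also holds for $n=0$. By (7),
$$Z^*(2n+2,\cdot)\ge m(2n)\,\ell_{\chi_{\epsilon_1}}.\tag{8}$$

Now let $\chi>0$ be bounded and continuous. Lemma 1(b) gives $S_1\ell_1\le\frac{\epsilon_1}2\ell_1+C_\chi S_1\ell_\chi$. Apply $S_{2n}$ and use $m(2n+1)\ge\epsilon_1m(2n)$ to obtain
$$\|S_{2n+1}\ell_\chi\|\ge\kappa_\chi m(2n).\tag{9}$$
Together, (8) and (9) yield
$$m(2n+2n')\ge m(2n+2n'+3)\ge\kappa\,m(2n)m(2n').$$
Iteration gives $\kappa m(2n)\le e^{-2\gamma_*n}$. Monotonicity extends the upper bound to all $t$.

Finally, if $h\ne0$, then $S_1h\ge\ell_\chi$ for some $\chi>0$ by Lemma 1(c). By (9), $\|S_{2n+2}h\|\ge\kappa_\chi m(2n)$, while $\|S_{2n}h\|\le m(2n)\|h\|$. Applying (7) to $S_{2n}h$, and using $\|S_{2n}h\|\ge\|S_{2n+2}h\|$, proves (6). ∎

### C. Changing the Clock of a Controller

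Let $\beta=0$ on $[0,1]$ and $\beta(s)=6(s-1)(2-s)$ on $[1,2]$. For small real $\epsilon$, set
$$\theta_s=1+\epsilon\beta(s),\qquad t(s)=\int_0^s\theta_r\,dr,$$
so that $t(2)=2+\epsilon$. Given a controller $u$ on $[0,2]$, its *retimed version* computes
$$\tilde Y_s=\int_0^s\theta_r^{-1/2}\,dY_{t(r)}$$
and applies $u_s(\tilde Y)$ at time $t(s)$. Under the reference probability, $\tilde Y$ is a Brownian motion independent of $W$.

We describe the retimed system in the clock $s$ and drop the tildes. In case (E), the generator is multiplied by $\theta_s$. In case (L), we also multiply the velocity by $\theta_s$, which gives
$$dq=v\,ds,\qquad dv=\big(\theta^2F+(\theta'/\theta-b\theta)v\big)ds+\theta^{3/2}\Sigma\,dW.\tag{10}$$
This substitution preserves $\Omega$, $c$ and $k$, and it is the identity at $s=0,1,2$. In both cases the weight becomes
$$L_2^\epsilon=1_{\{\tau>2\}}\exp\Big(\int_0^2\sqrt\theta\,c\cdot dY-\int_0^2\theta\big(\tfrac12|c|^2+k\big)ds\Big).$$
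Write $\mathcal W$ for Wiener measure on measurement paths over $[0,2]$.

**Lemma 2 (Analyticity in the Clock Speed).** There are $\eta\in(0,1/3]$ and $C$ with the following property. For every $x\in\Omega$ and every step controller, the measure $\mathbb E_x[L_2^\epsilon;\,Y\in dy,\,X_2\in dx']$ has a density
$$p_\epsilon(y,x')=\sum_{n\ge0}a_n(y,x')\epsilon^n,\qquad-\eta<\epsilon<\eta,$$
with respect to $\mathcal W(dy)\,dx'$, and $\|a_n\|_{L^1}\le C\eta^{-n}$.

*Proof.* We keep the dynamics on $[0,1]$ and make three approximations on $[1,2]$.

- Kill the process on leaving a smooth bounded open set $\Omega'$ with $\overline{\Omega'}\subset\Omega$.
- In case (L), add independent noise with generator $\omega\Delta_q$, where $\omega>0$.
- Replace the exponent of the weight by its left-point sum on a partition $(s_i)$ refining that of the controller.

Given $Y$, the weighted density starts from $\rho_11_{\Omega'}$. At $s_i$ it is multiplied by
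$$\exp\Big(\sqrt{\theta_{s_i}}\,c\cdot(Y_{s_{i+1}}-Y_{s_i})-\theta_{s_i}\big(\tfrac12|c|^2+k\big)(s_{i+1}-s_i)\Big).\tag{11}$$
Between partition times it solves the forward equation with zero boundary values.

This construction also makes sense for complex $|\epsilon|\le\eta$ when $\eta$ is small. The forward equation is then given by bounded sesquilinear forms on $H_0^1(\Omega')$ that satisfy Gårding's inequality and are holomorphic in $\epsilon$. By Lions' theorem [18], the map from a function in $L^2(H_0^1)\cap H^1(H^{-1})$ to its source term and initial value is an isomorphism. Its inverse, and hence the solution $p$, is holomorphic in $\epsilon$.

We need an estimate independent of the approximations. Put $w_s=1$ in case (E) and $w_s=e^{\eta(3-s)|v|^2}$ in case (L). We claim that between partition times
$$\frac d{ds}\int|p|^2w_s\le C\int|p|^2w_s.\tag{12}$$

In case (E), with $a=\sigma\sigma^\top/2$, the equation is
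$$\partial_sp=\theta\,\nabla\cdot\big(a\nabla p-(f-\operatorname{div}a)p\big).$$
Since $\operatorname{Re}\theta\ge1/2$, testing with $\bar p$ and applying Young's inequality gives (12).

In case (L), with $a=\Sigma\Sigma^\top/2$, the equation is
$$\partial_sp=\omega\Delta_qp-v\cdot\nabla_qp+b\,\nabla_v\cdot(vp)+\theta^3\nabla_v\cdot(a\nabla_vp)-\nabla_v\cdot(Jp),$$
where $J=\theta^2F+(\theta'/\theta-b(\theta-1))v$ satisfies $|J|\le C(1+\eta|v|)$. Test with $\bar pw_s$ and take real parts. The first term is nonpositive and the second vanishes. The third is at most $\frac{bd}2\int|p|^2w_s$, because $v\cdot\nabla_vw_s\ge0$. We also have $\operatorname{Re}\theta^3\ge1/2$ and $|\nabla_vw_s|\le4\eta|v|w_s$. Hence
$$\frac d{ds}\int|p|^2w_s\le\int w_s\Big[-\eta|v|^2|p|^2-\kappa|\nabla_vp|^2+C(1+\eta|v|)|p||\nabla_vp|+C(1+\eta^2|v|^2)|p|^2\Big],$$
with constants independent of small $\eta$. Young's inequality bounds the bracket by $(C+(C\eta^2-\eta)|v|^2)|p|^2$. Choosing $\eta$ small proves (12).

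Given $\mathcal Y_{s_i}$, the squared modulus of (11) has mean at most $e^{C(s_{i+1}-s_i)}$ at each state. Combining this with (12) and Lemma 1(d) gives
$$\mathbb E\int|p(2)|^2w_2\le C,\qquad|\epsilon|\le\eta.$$
By Cauchy's formula, the $n$th Taylor coefficient of $p(2)$ has norm at most $C\eta^{-n}$ in the Hilbert space $L^2(\mathcal W\otimes w_2\,dx')$.

It remains to remove the approximations. Let the mesh tend to zero, then let $\omega\to0$, and then let $\Omega'\uparrow\Omega$. For real $\epsilon$, the paths and the exponential weights converge in probability, and the weights are bounded in $L^2$. As $\omega\to0$, the survival indicator is asymptotically between those of $\Omega'$ and $\overline{\Omega'}$. Both tend to that of $\Omega$. Thus the approximating measures converge weakly to the measure in the statement.

At each of the three limits, extract a subsequence along which all Taylor coefficients converge weakly in the Hilbert space. The final coefficients $a_n$ obey the same bounds and represent the limiting measure. Since $\int_\Omega w_2^{-1}<\infty$, the $L^1$ bounds follow. ∎

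**Lemma 3.** With $\epsilon_0=\eta/4$, the densities of Lemma 2 satisfy
$$\int\big(p_0-\sqrt{p_\epsilon p_{-\epsilon}}\big)^+\,d\mathcal W\,dx'\le C\epsilon^2,\qquad|\epsilon|\le\epsilon_0.$$

*Proof.* The function $B=\sum_n(1+n)^2|a_n|(\eta/2)^{n-2}$ has $L^1$ norm at most $C$. At almost every $(y,x')$, the function $\phi(e)=p_e(y,x')$ is nonnegative on $[-2\epsilon_0,2\epsilon_0]$, and $|\phi'|,|\phi''|\le B$ there. We may assume $B>0$.

For $|e|\le\epsilon_0$, insert $s=-\epsilon_0\phi'(e)/B$ in
$$0\le\phi(e+s)\le\phi(e)+s\phi'(e)+Bs^2/2.$$
This gives Glaeser's inequality $\phi'(e)^2\le2B\phi(e)/\epsilon_0$. Consequently $(\sqrt{\phi(\epsilon)}-\sqrt{\phi(-\epsilon)})^2\le2B\epsilon^2/\epsilon_0$, and
$$\sqrt{\phi(\epsilon)\phi(-\epsilon)}=\frac{\phi(\epsilon)+\phi(-\epsilon)}2-\frac{(\sqrt{\phi(\epsilon)}-\sqrt{\phi(-\epsilon)})^2}2\ge\phi(0)-CB\epsilon^2.$$
Integration completes the proof. ∎

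We now spread a clock change over a long horizon.

**Theorem 4 (Semiconvexity in the Horizon).** Let $h\in\mathcal V$ and $V_t=e^{\gamma_*t}S_th$. For every prior $\mu$, every $t\ge2$ and every $\delta\in[0,\epsilon_0]$,
$$V_{t+\delta}(\mu)+V_{t-\delta}(\mu)-2V_t(\mu)\ge-C\|h\|\frac{\delta^2}t.$$

*Proof.* Normalize $\|h\|=1$. Put $N=\lfloor t/2\rfloor$ and $\epsilon=\delta/N$. Fix a step controller on $[0,t]$ and a terminal choice $G$ as in Theorem 2. Retime each of its first $N$ blocks of length $2$ with parameter $e\in\{-\epsilon,0,\epsilon\}$, and evaluate $G$ on the retimed measurements. The resulting value $z_e$ is at most $S_{t+Ne}h(\mu)$.

Conditioning at the ends of the blocks gives
$$z_e=\int\Big(\prod_{j=1}^Np_e^{\,j}\Big)R\;\mu(dx_0)\prod_{j=1}^N\mathcal W(dy_j)\,dx_j.$$
Here $p_e^{\,j}(y_j,x_j)$ is the density of Lemma 2, started at $x_{j-1}$, for the controller obtained by freezing $y_1,\dots,y_{j-1}$. We choose jointly measurable versions. The factor $R\in[0,1]$ is the conditional value of the remaining interval, and it does not depend on $e$.

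Let $\underline p^{\,j}=\min\{p_0^{\,j},(p_\epsilon^{\,j}p_{-\epsilon}^{\,j})^{1/2}\}$. By the arithmetic–geometric mean inequality,
$$\frac{z_\epsilon+z_{-\epsilon}}2\ge\int\Big(\prod_j\underline p^{\,j}\Big)R\ \ge\ z_0-\sum_{j=1}^N\int(p_0^{\,j}-\underline p^{\,j})\Big(\prod_{i\ne j}p_0^{\,i}\Big)R.$$
Integrate the $j$th term backward in time. The part after block $j$ contributes at most $m(t-2j)$, for every frozen past. Block $j$ contributes at most $C\epsilon^2$ by Lemma 3. The earlier blocks contribute at most $m(2j-2)$.

By Theorem 3, the sum is at most $CN\epsilon^2e^{-\gamma_*t}$. The same argument applies to the weighted mean $\frac12(e^{\gamma_*\delta}z_\epsilon+e^{-\gamma_*\delta}z_{-\epsilon})$, because the two weights cancel in the geometric mean. Hence
$$\frac{V_{t+\delta}(\mu)+V_{t-\delta}(\mu)}2\ge e^{\gamma_*t}z_0-C\frac{\delta^2}N.$$
Take the supremum over the controller and $G$, and use $N\ge t/4$. ∎

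## IV. The Dominant Eigenfunction as a Belief SCBF

### A. Spectral Analysis

**Theorem 5 (Dominant Eigenpair).** Under Assumption 1, let $h\in\mathcal V$ be nonzero and put $V_t=e^{\gamma_*t}S_th$. There is $\Psi_h\in\mathcal V$, positive on every nonzero measure, such that
$$\lim_{t\to\infty}\|V_t-\Psi_h\|=0,\qquad S_s\Psi_h=e^{-\gamma_*s}\Psi_h\quad(s\ge0).$$
Moreover,
$$\|V_{t+s}-V_t\|\le C\|h\|\frac s{\sqrt t},\qquad t\ge9,\ s\ge0.\tag{13}$$

*Proof.* Normalize $\|h\|=1$, so that $0\le V_t\le M$ on priors.

We begin with (13). Fix a prior $\mu$, a time $t\ge9$ and $0<\delta\le\epsilon_0$. Put $n=\lceil\sqrt t/\delta\rceil$, so that $n\delta\le\sqrt t+1\le t/2$. Let
$$d_j=V_{t+(j+1)\delta}(\mu)-V_{t+j\delta}(\mu).$$
Theorem 4 gives $d_j-d_{j-1}\ge-C\delta^2/t$ for $|j|\le n$. Therefore
$$M\ge\sum_{j=0}^{n-1}d_j\ge nd_0-C\frac{n^2\delta^2}t,\qquad-M\le\sum_{j=0}^{n-1}d_{-j}\le nd_0+C\frac{n^2\delta^2}t.$$
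Thus $|d_0|\le C/n\le C\delta/\sqrt t$. Subdividing $[t,t+s]$ proves (13).

Next we find a uniform limit point. For $t\ge1$, conditioning at time $1$ shows that $V_t$ is generated by a subset of the compact space $M'\mathcal G$, where $M'=Me^{\gamma_*}$. Along some sequence $t_n\to\infty$, the closures of these subsets converge in Hausdorff distance. Let $V\in\mathcal V$ be generated by the limit. For each compact $K\subset\Omega$ there are $e_n\to0$ with
$$|V_{t_n}(\nu)-V(\nu)|\le e_n|\nu|+M'\nu(\Omega\setminus K)$$
for all $\nu$. By Lemma 1(b), $V_{t_n+1}=e^{\gamma_*}S_1V_{t_n}$ converges in norm to $\Psi_h:=e^{\gamma_*}S_1V$.

By (4) and (13),
$$e^{\gamma_*s}S_s\Psi_h=\lim_nV_{t_n+1+s}=\Psi_h.$$
Using (4) again, now with Theorem 3, we obtain
$$\sup_{s\ge0}\|V_{t_n+1+s}-\Psi_h\|\le M\|V_{t_n+1}-\Psi_h\|\longrightarrow0.$$
Hence the whole orbit converges. Finally, (6) gives $\Psi_h\ge\ell_{\chi_h}$. ∎

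### B. Asymptotic Interpretation

Write $\Psi=\Psi_{\ell_1}$. Theorem 5 immediately gives the following.

**Corollary 1.** Under Assumption 1,
$$Z^*(t,\mu)=e^{-\gamma_*t}\big(\Psi(\mu)+o(1)\big)$$
uniformly over priors. For any two priors,
$$\lim_{t\to\infty}\frac{Z^*(t,\mu_1)}{Z^*(t,\mu_2)}=\frac{\Psi(\mu_1)}{\Psi(\mu_2)}.$$

Thus $\Psi$ measures the relative long-horizon safety of beliefs, as the eigenfunction of [1] does for states. The comparison here is between optimal values, and the controller may be redesigned for each prior and each horizon.

### C. The Barrier Property

**Theorem 6.** The function $\Psi$ is a belief SCBF with decay rate $\gamma_*$, and no belief SCBF has a smaller rate. For every belief SCBF, the filter condition (1) is always feasible. For each prior $\mu$ and each $\epsilon>0$, a single controller satisfies
$$Z^u(t,\mu)\ge e^{-\epsilon}\,\frac{\Psi(\mu)}{\|\Psi\|}\,e^{-\gamma_*t}\qquad\text{for all }t\ge0.$$

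*Proof.* The first claim is the eigenfunction equation. If $h$ is a belief SCBF with rate $\gamma$, then $e^{-\gamma t}\|h\|\le\|S_th\|\le Me^{-\gamma_*t}\|h\|$, so $\gamma\ge\gamma_*$.

Choose a countable dense subset of $\mathcal A_\Delta(H)$. At belief $\rho$, use the controller associated with its first member $\alpha$ satisfying $\rho(\alpha)\ge e^{-\epsilon_j}S_\Delta h(\rho)$. This choice is measurable and satisfies (1).

Apply this construction to $\Psi$ with $\sum_j\epsilon_j=\epsilon$. Then $e^{\gamma_*t}\mathbb E[\Psi(\rho_t)]\ge e^{-\epsilon}\Psi(\mu)$ at all multiples of $\Delta$. The left side is nonincreasing in $t$ by (5), so the inequality holds for every $t$. Now use $\Psi(\rho_t)\le\|\Psi\|\,|\rho_t|$. ∎

## V. Power Iteration on Beliefs

Fix $\Delta>0$ and a nonzero $h_0\in\mathcal V$ with $\|h_0\|=1$. The counterpart of the power iteration of [1] is
$$h_{j+1}=\frac{S_\Delta h_j}{\|S_\Delta h_j\|},\qquad\gamma_{j+1}=-\frac1\Delta\log\|S_\Delta h_j\|.$$
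Each step solves a partially observed control problem of horizon $\Delta$. We analyze exact steps and make no claim about their cost.

**Theorem 7.** The iterates converge in norm to the belief SCBF $\Psi_{h_0}/\|\Psi_{h_0}\|$, and
$$|\gamma_j-\gamma_*|+\|h_{j+1}-h_j\|=O(j^{-1/2}).$$

*Proof.* With $V_t=e^{\gamma_*t}S_th_0$,
$$h_j=\frac{V_{j\Delta}}{\|V_{j\Delta}\|},\qquad\gamma_{j+1}=\gamma_*-\frac1\Delta\log\frac{\|V_{(j+1)\Delta}\|}{\|V_{j\Delta}\|}.$$
The norms converge to a positive number. The claims follow from Theorem 5. ∎

The next section shows that small steps need not indicate a small error, and that the limit can depend on $h_0$. The choice $h_0=\ell_1$ always yields the function of Corollary 1, up to scale.

## VI. An Example Without a Spectral Gap

### A. The System

Let $\Omega=(-\pi/2,\pi/2)$, $U=[-1,1]$ and
$$dX_t=dt+dW_t,\qquad k(x,u)=1-u\sin x,\qquad c(x)=\lambda\cos x,\qquad\lambda\in[0,1].\tag{14}$$
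The input decides which half of the interval is protected. The sensor cannot distinguish the two halves. Write $\Psi^\lambda$ for the limit in Corollary 1.

**Theorem 8.** Fix $x_0\in(-\pi/2,0)$. For (14), the rate $\gamma_*$ does not depend on $\lambda$, and the following hold.

(a) If $\lambda>0$, then for all sufficiently large $t$,
$$\Psi^\lambda(\delta_{x_0})-e^{\gamma_*t}Z^*(t,\delta_{x_0})\ge\frac\kappa{(\log t)^2}.$$

(b) The value $\Psi^\lambda(\delta_{x_0})$ is the same for all $\lambda\in(0,1]$, and is strictly smaller at $\lambda=0$.

(c) If $\lambda=0$, there are two nonproportional eigenfunctions with rate $\gamma_*$.

The idea is that a controller starting on the left would eventually prefer to protect the right. Changing sides is cheap only when the belief is nearly symmetric, and the measurements make this happen extremely rarely.

### B. Proof of Theorem 8

Let $S_t^\circ$ be the semigroup for (14) with the drift removed. Put $g(x)=e^x$ and $\tilde g(x)=e^{-x}$. Girsanov's theorem gives
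$$Z^*(t,\delta_x)=e^{-x-t/2}S_t^\circ\ell_g(\delta_x).\tag{15}$$
We work with the driftless system from now on.

The constant inputs $\pm1$ give Dirichlet semigroups $T_t^\pm$ with generators $\frac12\partial_x^2-1\pm\sin x$. They have a common decay rate $\gamma>0$. Their $L^2$-normalized ground states satisfy $\psi_-(x)=\psi_+(-x)$ and are comparable to $\cos x$. Put $A=\int g\psi_+=\int\tilde g\psi_-$, and
$$z_t=e^{\gamma t}S_t^\circ\ell_g(\delta_{x_0}),\qquad\bar z_t=e^{\gamma t}T_t^-\tilde g(x_0).$$
By Sturm–Liouville theory, $\bar z_t\to A\psi_-(x_0)$ exponentially fast. We will prove
$$\bar z_t-z_t\ge\kappa(1+\lambda^2\log t)^{-2}\quad(t\ge3),\tag{16}$$
$$\liminf_{t\to\infty}z_t\ge A\psi_-(x_0)\quad(\lambda>0).\tag{17}$$

**Step 1: Comparison of even and odd parts.** Let $\nu^e$ and the signed measure $\nu^o$ be the images of $\nu$ and $-\operatorname{sign}(x)\nu$ under $x\mapsto|x|$. Then
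$$\nu(\phi)=\nu^e(\phi_e)+\nu^o(\phi_o),\qquad\phi_e(y)=\tfrac12(\phi(-y)+\phi(y)),\quad\phi_o(y)=\tfrac12(\phi(-y)-\phi(y)).$$
Write $\nu\preceq\bar\nu$ if $\nu^e\le\bar\nu^e$ and $|\nu^o|\le\bar\nu^o$.

This order is preserved when $\nu$ evolves under any controller and $\bar\nu$ evolves under $u=-1$, with the same $Y$. To see this, approximate the weight by left-point sums on intervals of length $\Delta$. Killed Brownian motion acts on the two parts by separate positive kernels. So does multiplication by a positive even function. The remaining factor is $e^{a\sin x}$, where $a=\int u\,ds\in[-\Delta,\Delta]$. It acts on $(\nu^e,\nu^o)$ by
$$\begin{pmatrix}\cosh(a\sin y)&-\sinh(a\sin y)\\-\sinh(a\sin y)&\cosh(a\sin y)\end{pmatrix}.$$
The entries at $a=-\Delta$ dominate all others in absolute value. Letting $\Delta\to0$ proves the claim.

Fix a controller. Let $\rho$ be its belief and $\bar\rho$ the belief for $u=-1$, both started at $\delta_{x_0}$. Then $\rho_s\preceq\bar\rho_s$. Put $\zeta=\sin x\sin2x\ge0$ and
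$$E=\rho(\cos x),\qquad O=\rho(-\sin2x),\qquad R=\rho(\zeta).$$
Define $\bar E,\bar O,\bar R$ likewise, and set $P^\pm=\bar O\pm O\ge0$.

For a smooth $\phi$ vanishing on $\partial\Omega$, the Zakai equation reads $d\rho(\phi)=\rho(\frac12\phi''-k\phi)\,ds+\rho(c\phi)\,dY$. It gives
$$\begin{aligned}
d(\bar E-E)&=\big[-\tfrac32(\bar E-E)+\tfrac12(\bar O+uO)\big]ds+d(\text{martingale}),\\
dP^\pm&=\big[-3P^\pm+\bar R\mp uR\big]ds+b_\pm P^\pm dY,\\
d\bar E&=-a_1\bar E\,ds+b_1\bar E\,dY,\\
d\bar R&=(2\bar E-a_2\bar R)\,ds+b_2\bar R\,dY,\\
d\bar O&=(\bar R-3\bar O)\,ds+b_3\bar O\,dY.
\end{aligned}\tag{18}$$
We used $\frac12\zeta''=2\cos x-\frac92\zeta$. The adapted coefficients satisfy $0\le a_i\le7$ and $|b_i|,|b_\pm|\le\lambda$. For $b_3$ and $b_\pm$, this holds because $c$ is even and $\bar\rho^o$, $\bar\rho^o\pm\rho^o$ are nonnegative. Also $\bar R\mp uR\ge0$.

**Step 2: Every controller pays for changing sides.** Consider the continuous martingale
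$$D_s=\mathbb E[\bar\rho_t(\tilde g)-\rho_t(g)\mid\mathcal Y_s],\qquad0\le s\le t.$$
Since $\sinh y\ge\frac12\sin2y$,
$$D_t=(\bar\rho_t^e-\rho_t^e)(\cosh)+(\bar\rho_t^o+\rho_t^o)(\sinh)\ge\tfrac12P_t^+.\tag{19}$$

Let $\phi=T_{t-s}^-\tilde g$. Step 1 applied to $\delta_y\preceq\delta_{-y}$ gives $\phi_o\ge0$. Since $\tilde g\ge\kappa\psi_-$, we have $\phi_e\ge\kappa e^{-\gamma(t-s)}\cos$. Comparing $\rho_s$ with the measure whose parts are $(\rho_s^e,|\rho_s^o|)$ gives
$$\mathbb E[\rho_t(g)\mid\mathcal Y_s]\le\rho_s^e(\phi_e)+|\rho_s^o|(\phi_o).$$
It follows that
$$D_s\ge\kappa e^{-\gamma(t-s)}(\bar E_s-E_s).\tag{20}$$
By continuity, this holds for all $s$ simultaneously.

Let $\xi$ be the first zero of $O$, capped at $t$. Since $O_0>0$, we have $O_\xi\ge0$. By (18), $P_s^\pm\ge\Phi_s^\pm P_\xi^\pm$ for $s\ge\xi$, where
$$\log\Phi_s^\pm=\int_\xi^sb_\pm\,dY-\int_\xi^s\big(3+\tfrac12b_\pm^2\big)dr.$$
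Within one time unit of $\xi$, these logarithms have bounded conditional first moments. Jensen's inequality then gives $\mathbb E[\min_\pm\Phi_s^\pm\mid\mathcal Y_\xi]\ge\kappa$.

On $\{\xi>t-1\}$, (19) yields $D_\xi\ge\kappa\bar O_\xi$. On $\{\xi\le t-1\}$, we have $P_\xi^\pm=\bar O_\xi$. Since $\bar O+uO\ge\min_\pm P^\pm$, the first line of (18) gives
$$\mathbb E[\bar E_{\xi+1}-E_{\xi+1}\mid\mathcal Y_\xi]\ge\kappa\bar O_\xi.$$
Apply (20) at $\xi+1$. In both cases $D_\xi\ge\kappa e^{-\gamma(t-\xi)}\bar O_\xi$, so
$$e^{\gamma t}D_0\ge\kappa\,\mathbb E[e^{\gamma\xi}\bar O_\xi].\tag{21}$$

**Step 3: The asymmetry is rarely small.** Let $\mathbb Q$ have density process $e^{\gamma s}L_s\psi_-(X_s)/\psi_-(x_0)$ for the input $u=-1$. Under $\mathbb Q$, the process $X$ is the ground-state diffusion, and $Y-\int c(X)\,ds$ is an independent Brownian motion. On $\mathcal Y_s$ the density is $e^{\gamma s}\bar\rho_s(\psi_-)/\psi_-(x_0)$. Since $\psi_-\le C\cos$, (21) implies
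$$e^{\gamma t}D_0\ge\kappa\,\mathbb E_{\mathbb Q}\Big[\inf_{s\le t}\bar O_s/\bar E_s\Big].\tag{22}$$

Set $\delta=(1+\lambda^2\log t)^{-1}$. On an interval of length $\delta$, each integral $\int b_i\,dY$ has drift at most $1$ and quadratic variation at most $1/\log t$. Its displacement therefore exceeds $r+1$ somewhere in the interval with probability at most $2t^{-r^2/2}$.

Take a large constant $r$ and a union bound over at most $t/\delta+1$ intervals. With probability at least $1/2$, all three integrals have oscillation at most $C$ on every subinterval of $[0,t]$ of length at most $2\delta$.

On this event, apply variation of constants to the last three lines of (18). Values of $\bar E$ at times at most $2\delta$ apart are comparable. Hence $\bar R_s\ge\kappa\delta\bar E_s$ for $s\ge\delta$, and then $\bar O_s\ge\kappa\delta^2\bar E_s$ for $s\ge2\delta$. For $s\le2\delta$, we have $\bar O_s\ge\kappa\bar E_s$ because $\bar O_0>0$.

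Insert these bounds in (22) and take the infimum over controllers. This proves (16).

**Step 4: A cheap opportunity eventually occurs.** Let $\lambda>0$. We use a rare measurement record that concentrates the filter, an idea familiar from filter ergodicity [19].

The function $r=\psi_+/\psi_-$ is bounded and continuous, with $r(0)=1$. Put
$$r_n=\mathbb E_{\mathbb Q}[r(X_n)\mid\mathcal Y_n]=\bar\rho_n(\psi_+)/\bar\rho_n(\psi_-).$$
Fix $\epsilon\in(0,1)$. For $N>0$ and $s\in(0,1/2)$, let
$$\Theta_n=\exp\big(N(Y_{n+1}-Y_{n+1-s})/s-N^2/(2s)\big).$$
Integrating out the measurement noise gives
$$\mathbb E_{\mathbb Q}[\Theta_n(r_{n+1}-1+\epsilon)\mid\mathcal Y_n]=\mathbb E_{\mathbb Q}\Big[e^{\frac{N\lambda}s\int_{n+1-s}^{n+1}\cos X}\big(r(X_{n+1})-1+\epsilon\big)\,\Big|\,\mathcal Y_n\Big].\tag{23}$$

At a fixed positive time, the Dirichlet heat kernel of $\Omega$ is comparable to $\cos x\cos y$. Thus the transition densities of $X$ under $\mathbb Q$, at times $1/2$ and $1$, are comparable to $\cos^2y$ uniformly in the starting point. Since $\cos$ has its only maximum at $0$, for large $N$ the mean of $e^{N\lambda\cos X_1}(r(X_1)-1+\epsilon)$ is at least $2$ from every starting point.

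Now take $s$ small. Path continuity and the density bound at time $1/2$ make (23) at least $1$, uniformly in the past. The conditional second moment of $\Theta_n$ is bounded. By Cauchy–Schwarz,
$$\mathbb Q(r_{n+1}>1-\epsilon\mid\mathcal Y_n)\ge\kappa_\epsilon>0.$$
So the first integer $\xi'\ge1$ with $r_{\xi'}>1-\epsilon$ satisfies $\mathbb Q(\xi'>n)\le(1-\kappa_\epsilon)^n$.

Apply $u=-1$ until $\xi'$ and $u=+1$ afterward. For each $n$,
$$\liminf_{t\to\infty}z_t\ge A\,\mathbb E[e^{\gamma\xi'}\bar\rho_{\xi'}(\psi_+);\,\xi'\le n]\ge A\psi_-(x_0)(1-\epsilon)\,\mathbb Q(\xi'\le n).$$
Letting $n\to\infty$ and then $\epsilon\to0$ proves (17).

**Step 5: Conclusion.** A constant input bounds $z_t$ away from zero, and (16) bounds it above. Hence $\gamma_*=\gamma+1/2$ by (15).

If $\lambda>0$, then (16) and (17) give $z_t\to A\psi_-(x_0)$. Since $\bar z_t$ approaches this value exponentially fast, (16) proves (a). If $\lambda=0$, (16) gives $\lim z_t\le A\psi_-(x_0)-\kappa$, which proves (b).

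For (c), consider the limits of $e^{\gamma t}S_t^\circ\ell_g$ and $e^{\gamma t}S_t^\circ\ell_{\tilde g}$ at $\lambda=0$. They are positive and equal at $\delta_0$ by reflection symmetry. At $\delta_{x_0}$, the second is at least $A\psi_-(x_0)$ and the first is smaller. Undoing the Girsanov transformation gives two nonproportional eigenfunctions for (14). ∎

### C. Removing the Hazard Rate

The slow convergence also occurs with $k=0$. Add a second coordinate, constrained to $(-\pi/2,\pi/2)$, with
$$dX_t^{(2)}=\sqrt{2(2-u_t\sin X_t)}\,dW_t^{(2)},$$
and start it independently with density $\frac12\cos$. Conditionally on $X$ and $Y$, it is a time-changed Brownian motion started from its quasi-stationary law. It therefore survives with probability $\exp(-\int_0^t(2-u_s\sin X_s)\,ds)$.

Without any hazard, the optimal safety probability of this planar system is exactly $e^{-t}$ times that of (14). Its dynamics and safe set satisfy the assumptions of [1].

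## VII. Conclusion

For the elliptic and Langevin systems of Assumption 1, a dominant eigenfunction on beliefs gives both the exact long-horizon optimal safety probability and an SCBF with the optimal decay rate. This holds however uninformative the sensor is. The convergence comes from the controller's freedom to retime its actions, and it can be as slow as a negative power of $\log t$.

Several questions remain. The velocity rescaling in (10) does not preserve hard velocity constraints, so the rank-deficient example of [1] is covered only after its velocity bound is removed. We do not know whether the rate $t^{-1/2}$ in (13) is sharp. Efficient finite-dimensional approximation of $\Psi$ is also open, and Theorem 8(b) shows that any such method must contend with discontinuous dependence on the sensor.

## References

[1] I. Jang, C. E. Mballo, C. J. Tomlin, and H. J. Kim, "A spectral perspective on stochastic control barrier functions," arXiv:2603.19813, 2026.

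[2] V. Calvez, P. Gabriel, and S. Gaubert, "Non-linear eigenvalue problems arising from growth maximization of positive linear dynamical systems," arXiv:1404.1868, 2014.

[3] M. Ahmadi, A. Singletary, J. W. Burdick, and A. D. Ames, "Safe policy synthesis in multi-agent POMDPs via discrete-time barrier functions," in *Proc. IEEE Conf. Decision and Control*, 2019.

[4] M. Vahs, J. Verhagen, and J. Tumova, "Safety-critical control under partial observability: Reach-avoid POMDP meets belief space control," arXiv:2603.10572, 2026.

[5] A. Arapostathis and V. S. Borkar, "A variational characterization of the optimal exit rate for controlled diffusions," arXiv:2002.05348, 2020.

[6] M. Benaïm, N. Champagnat, W. Oçafrain, and D. Villemonais, "Degenerate processes killed at the boundary of a domain," arXiv:2103.08534, 2021.

[7] T. Lelièvre, M. Ramil, and J. Reygner, "Quasi-stationary distribution for the Langevin process in cylindrical domains, part I," *Stochastic Process. Appl.*, vol. 144, 2022.

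[8] W. H. Fleming, "Nonlinear semigroup for controlled partially observed diffusions," *SIAM J. Control Optim.*, vol. 20, 1982.

[9] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, vol. 21, 1973.

[10] W. H. Fleming and D. Hernández-Hernández, "Risk-sensitive control of finite state machines on an infinite horizon II," *SIAM J. Control Optim.*, vol. 37, 1999.

[11] A. Biswas and V. S. Borkar, "Ergodic risk-sensitive control: A survey," arXiv:2301.00224, 2023.

[12] S. R. Anugu and G. Pang, "Exponential rate of convergence of relative value iteration algorithms for ergodic controls of diffusions," arXiv:2606.31431, 2026.

[13] A. Fathi, "Sur la convergence du semi-groupe de Lax–Oleinik," *C. R. Acad. Sci. Paris Sér. I*, vol. 327, 1998.

[14] A. Davini and A. Siconolfi, "A generalized dynamical approach to the large time behavior of solutions of Hamilton–Jacobi equations," *SIAM J. Math. Anal.*, vol. 38, 2006.

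[15] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, 1963.

[16] D. G. Aronson, "Non-negative solutions of linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 22, 1968.

[17] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," in *Proc. Sixth Berkeley Symp.*, vol. 3, 1972.

[18] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, vol. I, ch. 3. Springer, 1972.

[19] F. Kochman and J. Reeds, "A simple proof of Kaijser's unique ergodicity result for hidden Markov α-chains," *Ann. Appl. Probab.*, vol. 16, 2006.
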